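# Exact natural extension of pairwise desirable gambles in almost cubic time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise probability; Desirable gambles; Natural extension; Lower previsions; Generalized flows; Strongly polynomial algorithms

## Abstract

This paper studies inference from pairwise specifications of desirable gambles that avoid sure loss on a finite set with $n$ elements. Moral reduced the desirability of a gamble to a generalized flow problem, and his reduction is exact when the ratio bounds are finite and closed. We give deterministic algorithms that allow closed, open and infinite bounds. They decide desirability, and compute the exact lower prevision of any gamble given any nonempty event, in $n^{3+o(1)}$ arithmetic operations. For a full matrix, the best published strongly polynomial bound that we know is of order $n^5$, for the flow problem alone. We also show that unconditional lower previsions need only polynomially many operations when a fixed number of arbitrary gambles is added to the specification.

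## 1. Introduction

Natural extension is the basic inference of imprecise probability [1], and on finite sets it is usually computed by linear programming [2]. Moral [3] studied it for assessments of the form $I_x-cI_y$, which bound ratios of probabilities. He characterized the natural extension through the transitive closure of the specification. When all the bounds are finite and closed, he expressed membership in it as a flow problem with gains. For open or infinite bounds he proposed an approximation that can miss desirable gambles. He left for later work both an exact method and faster algorithms.

The first strongly polynomial algorithm for generalized flow maximization is due to Végh [4]. Olver and Végh [5] reduced the number of operations to $O(mn(m+n\log n)\log(n^2/m))$ for $m$ uncapacitated arcs, which is of order $n^5$ for a full matrix. Dadush et al. [6] obtained strong polynomiality for linear programs with at most two nonzero entries per row, or per column. The algorithm of Jiang et al. [7] is nearly linear on dense graphs, but it is approximate and its cost depends on the magnitude of the data.

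Lower previsions raise a further difficulty. Their linear program contains the constraint that probabilities add up to one, so it does not have the form treated in [4–7]. In the flow formulation, all the supplies and demands depend on an unknown price. We have found no published strongly polynomial bound for this parametric problem.

For a specification that avoids sure loss on $n$ elements, this paper proves the following.

- Every conditional lower prevision can be computed exactly in $n^{3+o(1)}$ operations, even when the conditioning event has probability zero (Theorem 1).
- Desirability can be decided exactly within the same bound, with open and infinite values allowed (Theorem 2).
- After adding a fixed number of arbitrary gambles, unconditional lower previsions can be computed in polynomially many operations (Theorem 3).

Up to a factor $n^{o(1)}$, the first two bounds equal the cost of computing the transitive closure by the Floyd–Warshall algorithm.

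Our method rounds a gamble to a finite description, its *profile*. A profile either settles the sign of the lower prevision or identifies elements that can be merged. The conclusion holds for all gambles with that profile, which lets us work with an unknown price.

Several ingredients have earlier sources. Contracting arcs with large flow comes from Tardos [8] and Orlin [9], and is central in [4,5]. Logarithmic costs for gains appear in [10], and rounded gains in [11]. We also use lattice comparisons in the manner of Topkis [12], weighted-median search [13], and the ball-growing argument [14].

Section 2 fixes the notation and states the results that we cite. Section 3 develops the reduction, and Section 4 applies it to the natural extension. Section 5 considers additional assessments, and Section 6 concludes.

## 2. Basic concepts and notation

Let $X$ have $n\ge2$ elements. A gamble is a vector $g\in\mathbb R^X$. Its positive and negative parts are $g^+$ and $g^-$, with supports $P_g$ and $N_g$. Indicators are denoted by $I$, and pointwise maxima and minima by $\vee$ and $\wedge$. A set of gambles is *coherent* if it is a convex cone that excludes $0$ and contains every nonzero $g\ge0$. A set *avoids sure loss* if a coherent set contains it. The least such set is its *natural extension*.

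As in [3], let $V=\{a:a\ge0\}\cup\{a^-:a>0\}\cup\{\infty\}$, where $a^-$ lies immediately below $a$. Products are numerical, with three conventions, in order of priority: a factor $0$ gives $0$, a factor $\infty$ gives $\infty$, and an open factor $a^-$ gives an open product.

A *pairwise specification* is a map $t:X\times X\to V$ with $t(x,x)=1^-$. It represents
$$\mathcal T=\{I_x-cI_y: c\in\mathbb R,\ 0<c\le t(x,y)\}.$$
Let $\bar t(x,y)$ be the supremum of the products of $t$ along walks from $x$ to $y$.

**Fact 1** ([3, Propositions 2–5]). *The set $\mathcal T$ avoids sure loss if and only if $\bar t(x,x)<1$ for all $x$. In that case $\bar t(x,y)\bar t(y,z)\le\bar t(x,z)$, and the natural extension $\overline{\mathcal T}$ contains $I_x-cI_y$ exactly when $c\le\bar t(x,y)$. It contains a gamble $g\neq0$ if and only if*
$$g\ge\sum_{(x,y)\in P_g\times N_g}\alpha_{xy}(I_x-c_{xy}I_y)\tag{1}$$
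*for some real numbers $\alpha_{xy}\ge0$ and $0\le c_{xy}\le\bar t(x,y)$.*

The Floyd–Warshall recursion over $(V,\max,\cdot)$, stopped if a diagonal entry reaches $1$, checks this condition and computes $\bar t$ in $O(n^3)$ operations. From now on $\mathcal T$ avoids sure loss. For $\emptyset\ne H\subseteq X$, the conditional lower prevision is
$$\underline E(g\mid H)=\sup\{\mu:I_H(g-\mu)\in\overline{\mathcal T}\},$$
and $\underline E(g)=\underline E(g\mid X)$. The *credal set* of a set of gambles consists of the probability vectors giving all of them nonnegative expectation.

A nonnegative real matrix $\gamma$ is *transitive* if $\gamma_{xx}=1$ and $\gamma_{xy}\gamma_{yz}\le\gamma_{xz}$. It defines the cones
$$K=\{q\ge0:q_x\ge\gamma_{xy}q_y\ \ \forall x,y\},\qquad D=\{b:b\cdot q\ge0\ \ \forall q\in K\}.$$
The cone $K$ contains the columns of $\gamma$ and is closed under $\vee$ and $\wedge$. By Farkas' lemma, $b\in D$ exactly when $b$ dominates a nonnegative combination of the gambles $I_x-\gamma_{xy}I_y$. A *null vector* of $b\in D$ is a $q\in K$ with $b\cdot q=0$. It is *maximal* if its support contains the support of every null vector.

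We count arithmetic operations and comparisons. Two algorithms for ordinary flows will be used.

**Fact 2** ([15, Theorem 1.1]). *A minimum-cost flow on $m$ arcs, with integer demands and capacities bounded in absolute value by $U$ and integer costs bounded in absolute value by $C$, can be found deterministically in time $m^{1+o(1)}\log U\log C$.*

**Fact 3** ([9]; see [16]). *An uncapacitated minimum-cost flow problem with real data on $k$ nodes can be solved in $O(k^3\log k)$ operations. Costs are only added, subtracted and compared. A maximum flow can be found within the same bound.*

## 3. Reducing the possibility space

In this section $\gamma$ is a transitive matrix on a set $X$ with at most $n$ elements. The number $n$ stays fixed when elements are merged.

### 3.1. Sufficient faces

A face $F$ of $K$ is *sufficient for $b$* if, for every $q\in K\setminus F$, there is $q'\in F$ with $q'\ge q$ and $b\cdot q'<b\cdot q$. The definition has three immediate consequences.

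- **S1.** $F$ is also sufficient for every $b'\le b$.
- **S2.** $b\in D$ if and only if $b\cdot q\ge0$ on $F$. In that case all the null vectors of $b$ lie in $F$.
- **S3.** A face that is sufficient for $b$ within $F$ is sufficient for $b$ within $K$.

For a set $A$ of pairs, let $K_A=\{q\in K:q_x=\gamma_{xy}q_y\ \ \forall(x,y)\in A\}$.

**Lemma 1.** *Let $p\in K$ and*
$$b=s+\sum_{x,y}\alpha_{xy}(I_x-\gamma_{xy}I_y),$$
*where $\alpha\ge0$, and $p_x=\gamma_{xy}p_y>0$ whenever $\alpha_{xy}>0$. If $\alpha_{xy}p_x>s^+\cdot p$ for all $(x,y)\in A$, then $K_A$ is sufficient for $b$.*

**Proof.** Let $q\in K\setminus K_A$, and put $\theta_i=q_i/p_i$ where $p_i>0$. If $\alpha_{ij}>0$, then $p_i(\theta_i-\theta_j)=q_i-\gamma_{ij}q_j\ge0$. Choose $(x,y)\in A$ with $d=\theta_x-\theta_y>0$, and define
$$q'=q\vee\big((q+dp)\wedge\theta_xp\big)\in K.$$
Where $p_i=0$ we have $q'_i=q_i$. Elsewhere $q'_i-q_i=p_i\psi(\theta_i)$, with $\psi(\theta)=\min\{d,(\theta_x-\theta)^+\}$. This function is nonincreasing, with $\psi(\theta_y)=d$ and $\psi(\theta_x)=0$. Therefore
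$$b\cdot(q'-q)=s\cdot(q'-q)+\sum_{\alpha_{ij}>0}\alpha_{ij}p_i\big(\psi(\theta_i)-\psi(\theta_j)\big)\le d\,(s^+\cdot p-\alpha_{xy}p_x)<0.$$
The ratios at $x$ and $y$ are now equal, and ratios that were equal remain so. At most $|A|$ such steps lead into $K_A$. ∎

The lemma does not assume $s\ge0$ or $b\in D$. It can therefore be applied before we know whether $b$ belongs to $D$.

**Lemma 2.** *Let $A$ be a forest of $r$ pairs, and suppose that some $p\in K_A$ is positive at their endpoints. In $O(rn^2)$ operations one can compute a transitive matrix on a set $X'$ of $|X|-r$ elements, and a bijection $q'\mapsto q$ from its cone onto $K_A$. The bijection has the form $q_i=m_iq'_{\pi(i)}$, with $m_i>0$ and $\pi:X\to X'$ onto.*

**Proof.** For $(x,y)\in A$ we have $\gamma_{xy}>0$. Replace every $\gamma_{ij}$ by
$$\max\{\gamma_{ij},\ \gamma_{iy}\gamma_{xj}/\gamma_{xy}\}.$$
The new matrix is transitive because $\gamma_{xi}\gamma_{iy}\le\gamma_{xy}$, and its cone is $K_{\{(x,y)\}}$. This cone contains $p$, so the entries indexed by $A$ do not change.

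Do this for every pair of $A$, and then keep one element from each connected component of $(X,A)$. The equalities along $A$ give $\pi$ and $m$. Every $q'$ in the cone of the restricted matrix extends to $K_A$, by $q_i=\max_{j\in X'}\gamma_{ij}q'_j$ with the updated entries. ∎

We call this operation a *contraction*. It replaces a gamble $b$ by $b'_k=\sum_{\pi(i)=k}m_ib_i$, so that $b'\cdot q'=b\cdot q$. The map $b\mapsto b'$ is linear, and it sends nonzero nonnegative gambles to nonzero nonnegative gambles.

### 3.2. Profiles

Set
$$\tau=\frac1{4n^2},\qquad L=\lceil\log_2n\rceil,\qquad\varepsilon=\tau^{L+4},\qquad\delta=4n\varepsilon .$$
Note that $\log(1/\varepsilon)=O(\log^2n)$.

Given a gamble $b$, let $R=X\setminus N_b$ and
$$a_{xy}=\gamma_{xy}b_x/|b_y|\qquad(x\in R,\ y\in N_b).$$
Let $M$ be the set of $y\in N_b$ such that $a_{xy}<1/\varepsilon$ for every $x\in R$. On $R\times M$, let $\hat a_{xy}$ be the least multiple of $\varepsilon$ strictly greater than $a_{xy}$. Thus $\varepsilon\le\hat a_{xy}\le1/\varepsilon$.

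The *profile* of $b$ is $(R,M,\hat a)$. It is determined by which of the inequalities
$$\gamma_{xy}b_x+j\varepsilon b_y<0\qquad(x,y\in X,\ j=1,\dots,\varepsilon^{-2})\tag{2}$$
hold; those with $x=y$ determine $N_b$. Binary search computes it in $O(n^2\log^2n)$ operations.

If $M\ne\emptyset$, define
$$\Phi(v)=\sum_{x\in R}\max_{y\in M}\hat a_{xy}v_y,$$
and let $\kappa$ be the minimum of $\Phi$ over the probability vectors on $M$.

**Lemma 3.** *Let $\theta\in\{1,1+\delta\}$. From a profile with $M\neq\emptyset$, in $n^{2+o(1)}$ operations, one can either find a probability vector $v$ with $\Phi(v)<\theta$ or establish that $\kappa\ge\theta-\varepsilon$.*

**Proof.** On $R\cup M$ consider
$$C=\{q\ge0:q_x\ge\hat a_{xy}q_y\ \ \forall(x,y)\in R\times M\},\qquad c=I_R-\theta I_M,\qquad q^\circ=I_R+\varepsilon I_M .$$
Then $q^\circ\in C$ and $\sum_i|c_i|q^\circ_i\le n$.

It is enough to minimize $c\cdot q$ on $C\cap[0,q^\circ]$ with additive error $\varepsilon^2$. If the point found has negative value, normalizing its restriction to $M$ gives $v$. Otherwise the minimum is at least $-\varepsilon^2$. A minimizer $v$ of $\Phi$ gives the feasible point $q_y=\varepsilon v_y$, $q_x=\varepsilon\max_y\hat a_{xy}v_y$, whose value is $\varepsilon(\kappa-\theta)$. So in this case $\kappa\ge\theta-\varepsilon$.

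*A narrow box.* Put $\rho=\varepsilon^5$. Let $\bar q\in C$ be strictly positive, with $\bar q\le q^\circ$. We first minimize on $Q=C\cap[\bar q/2,\bar q]$ with error $5n^2\rho$.

After adding a coordinate $q_0=1$, all the constraints of $Q$ have the form $q_i\ge k_{ij}q_j$. They are indexed by the arcs of a graph in which $0$ is joined in both directions to every other node. At a point $q\in Q$ with error $\eta$, set
$$\sigma_{ij}=1-k_{ij}q_j/q_i,\qquad\beta_i=c_iq_i,\qquad U=\{u:u_0=0,\ u_j-u_i\le\sigma_{ij}\text{ on all arcs}\}.$$
We have $\sigma_{ij}\ge0$, and $\sigma_{ij}\le1/2$ on the arcs at $0$. Hence $|u_i|\le1/2$ on $U$.

For $d_0=0$, the coordinatewise product $q(1+d)$ is in $Q$ exactly when $d_j-d_i\le\sigma_{ij}(1+d_j)$ on all arcs. Thus $u\in U$ implies $q(1+u/2)\in Q$. Conversely, $q(1+d)\in Q$ implies $1+d_j\le2$, and so $d/2\in U$. In particular $\min_U\beta\cdot u\le-\eta/2$.

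Round $\sigma$ and $\beta$ down to multiples of $\rho$, and let $u\in U$ solve the rounded problem. Every $u^*\in U$ is within $n\rho$, in each coordinate, of a point satisfying the rounded constraints. Indeed, with distances in the rounded lengths,
$$u'_j=\min_i\big(u^*_i+\operatorname{dist}(i,j)\big)\in[u^*_j-n\rho,\ u^*_j],$$
and we can subtract $u'_0$ from all the coordinates. It follows that $\beta\cdot u\le-\eta/2+n^2\rho+n\rho$.

The error of $q(1+u/2)$ is therefore at most $\frac34\eta+n^2\rho$. Starting at $\bar q$, we reach error $5n^2\rho$ in $O(\log(1/\rho))$ steps.

After scaling by $1/\rho$, each rounded problem is the dual of a minimum-cost flow problem with $O(n^2)$ arcs and integer data of $O(\log^2n)$ bits. The distances from $0$ in the residual graph of an optimal flow give an optimal dual solution. They can be read from a second optimal flow, which sends one unit from $0$ to every other node of that graph. By Fact 2, one step costs $n^{2+o(1)}$.

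*The whole box.* Let $B_j=C\cap[2^{-j}q^\circ,q^\circ]$. Suppose that $q$ has error $\eta$ on $B_j$, and let $z$ be optimal on $B_{j+1}$. Put $z'=z\wedge q$ and $z''=z'\vee(q/2)$. Both $z\vee q$ and $(2z')\wedge q$ belong to $B_j$. Hence
$$c\cdot z'=c\cdot z+c\cdot q-c\cdot(z\vee q)\le c\cdot z+\eta,$$
$$c\cdot z''=c\cdot z'+\tfrac12\big(c\cdot q-c\cdot((2z')\wedge q)\big)\le c\cdot z'+\eta/2.$$
Since $z''\in C\cap[q/2,q]\subseteq B_{j+1}$, the first part gives a point with error at most $\frac32\eta+5n^2\rho$ on $B_{j+1}$.

Start from $B_0=\{q^\circ\}$ and stop at $J=\lceil\log_2(2n/\varepsilon^2)\rceil$. The error on $B_J$ is at most $2^J\cdot5n^2\rho\le\varepsilon^2/2$. Replacing any $q\in C\cap[0,q^\circ]$ by $q\vee2^{-J}q^\circ\in B_J$ changes its value by at most $n2^{-J}\le\varepsilon^2/2$. So the required accuracy is reached after $O(\log^4n)$ steps in total. ∎

We use this deterministic procedure to classify profiles. A profile is *positive* if $M=\emptyset$, or if the procedure returns the lower bound for $\theta=1+\delta$. Otherwise it is *negative* if the procedure returns a vector for $\theta=1$. The remaining profiles are *critical*. For a critical profile we have a probability vector $v$ with
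$$\Phi(v)<1+\delta,\qquad\kappa\ge1-\delta.\tag{3}$$

**Lemma 4.** *If the profile of $b$ is positive, then $b\in D$, and its null vectors are the elements of $K$ that vanish on the support of $b$. If the profile is negative, then $b\notin D$.*

**Proof.** For the first statement, it suffices to exclude a $q\in K$ with $b^-\cdot q=1$ and $b^+\cdot q\le1$. Given such a $q$, set $v_y=|b_y|q_y$ on $N_b$. Then $a_{xy}v_y\le b_xq_x\le1$, so $v_y\le\varepsilon$ outside $M$. The restriction of $v$ to $M$ has mass at least $1-n\varepsilon$, and its value under $\Phi$ is at most $1+n\varepsilon$. Thus $M\neq\emptyset$ and
$$\kappa\le\frac{1+n\varepsilon}{1-n\varepsilon}<1+3n\varepsilon\le1+\delta-\varepsilon,$$
so the profile is not positive.

If $\Phi(v)<1$, take $q_i=\max_{y\in M}\gamma_{iy}v_y/|b_y|$. Then $q\in K$ and $b^+\cdot q\le\Phi(v)<1\le b^-\cdot q$. ∎

### 3.3. Critical profiles

**Proposition 1.** *From $\gamma$, a critical profile and a vector $v$ satisfying (3), one can find a forest $A$ with $r\ge1$ pairs such that $K_A$ is sufficient for every gamble with this profile. Finding and contracting $A$ takes $O(rn^2\log n)$ operations.*

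**Proof.** Give weight $w_y=v_y$ to $y\in M$, and weight $w_x=\max_y\hat a_{xy}v_y>0$ to $x\in R$. For a set $B$, write $w(B)$ for its total weight.

*Choosing a scale.* Let $Y_j=\{i\in R\cup M:w_i>\tau^j\}$. The set $Y_1$ meets $M$, because $\max v\ge1/n$. Some $j\in\{1,\dots,L\}$ satisfies $|Y_{j+1}|\le2|Y_j|$, since otherwise $|Y_{L+1}|>2^L\ge n$. Fix such a $j$, and put $Y=Y_{j+1}$ and $\Delta=\tau^{j+1}$. The choice of $\varepsilon$ gives
$$\delta+3\delta/\tau\le\Delta,\qquad\varepsilon\le\tau\Delta.\tag{4}$$

*A first flow.* A *plan* is a nonnegative matrix on $R\times M$ whose row and column sums are at most the weights. Call $(x,y)$ *near* if $\hat a_{xy}w_y\ge(1-\tau)w_x$.

For $B\subseteq M$, let $\Gamma(B)$ be the set of its neighbours through near pairs. Multiplying $v$ by $1+\tau$ on $B$ changes only the terms of $\Phi$ indexed by $\Gamma(B)$. By (3) and homogeneity,
$$(1-\delta)(1+\tau w(B))\le1+\delta+\tau w(\Gamma(B)).$$
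So $w(B)-w(\Gamma(B))\le3\delta/\tau$. By the max-flow min-cut theorem, some plan on near pairs has total at least $1-3\delta/\tau$. Deleting the rows and columns outside $Y$ loses at most $(n-1)\Delta$.

Compute a plan $f^0$ of maximum total on the near pairs inside $Y$. By (3) and (4), it leaves unused at most $n\Delta$ of the weight of $R$, and at most $n\Delta$ of the weight of $M$.

For any gamble with the given profile, a near pair inside $Y$ satisfies
$$a_{xy}w_y\ge(1-\tau)w_x-\varepsilon\ge(1-2\tau)w_x>0.\tag{5}$$
In particular, $\gamma_{xy}>0$ for such a pair.

*A second flow.* Consider the plans with the same row and column sums as $f^0$ that use only pairs inside $Y$ with $\gamma_{xy}>0$. Compute one, $f$, that minimizes $-\sum f_{xy}\log\gamma_{xy}$. No logarithms need be evaluated, because sums of costs in Fact 3 can be represented by products.

Let $A$ be a spanning forest of the pairs with $f_{xy}\ge3n\Delta$. An element of $Y_j$ has weight greater than $4n^2\Delta$. Its row or column sum therefore exceeds $3n^2\Delta$, and it is an endpoint of $A$. Consequently
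$$r\ge|Y_j|/2\ge|Y|/4.$$
The two flows cost $O(r^3\log(2r))$ operations. So far the computation has used only $\gamma$, the profile and $v$.

*Sufficiency.* Fix any $b$ with this profile. If $x\in R$ and $b_x=0$, then $w_x\le\varepsilon$ and $x\notin Y$. So, on the pairs inside $Y$ with $\gamma_{xy}>0$, we can define
$$\ell_{xy}=\log\frac{w_x}{a_{xy}w_y}\ge0.$$
These costs differ from $-\log\gamma_{xy}$ by a row term and a column term, so $f$ is optimal for them too. By (5), near pairs have $\ell_{xy}\le4\tau=1/n^2$.

Every pair used by $f$ has $\ell_{xy}\le1/n$. To see this for a pair that is not near, decompose $f-f^0$ into simple alternating cycles that agree with it in sign. The pair appears with positive sign in one of them. Since $f$ is optimal, the positive pairs of that cycle cost no more in total than its negative pairs. The negative pairs are used by $f^0$, so they cost at most $n\cdot n^{-2}$.

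The residual graph on $Y$ has arcs $x\to y$ of cost $\ell_{xy}$, and arcs $y\to x$ of cost $-\ell_{xy}$ when $f_{xy}>0$. It has no negative cycle. Let $u_i\in[-1,0]$ be the least cost of a path ending at $i$, allowing the empty path, and put $\lambda_i=\exp u_i\in(1/3,1]$. Inside $Y$ we then have
$$a_{xy}\lambda_yw_y\le\lambda_xw_x,\quad\text{with equality if }f_{xy}>0.\tag{6}$$

Define
$$p_i=\max_{y\in Y\cap M}\gamma_{iy}\frac{\lambda_yw_y}{|b_y|},\qquad\alpha_{xy}=\frac{b_xf_{xy}}{w_x},\qquad s=b-\sum\alpha_{xy}(I_x-\gamma_{xy}I_y).$$
Then $p\in K$, and $b_xp_x\le w_x$ for all $x\in R$. If $f_{xy}>0$, then (6) gives $b_xp_x=\lambda_xw_x$ and
$$0<p_x=\gamma_{xy}\lambda_yw_y/|b_y|\le\gamma_{xy}p_y\le p_x .$$
So $p_x=\gamma_{xy}p_y$ and $\alpha_{xy}p_x=\lambda_xf_{xy}>f_{xy}/3$.

For $y\in M$,
$$\sum_x\alpha_{xy}\gamma_{xy}=|b_y|\sum_x\frac{a_{xy}f_{xy}}{w_x}\le|b_y|,$$
because $a_{xy}/w_x\le1/w_y$ on the pairs used. Thus $s\le0$ on $N_b$. For $x\in R$ we have $s_x=b_x(1-\sum_yf_{xy}/w_x)\ge0$. Therefore
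$$s^+\cdot p\le\sum_{x\in R}\Big(w_x-\sum_yf_{xy}\Big)\le n\Delta.$$
Every pair of $A$ has $\alpha_{xy}p_x>n\Delta$, so Lemmas 1 and 2 apply. ∎

Each contraction removes $r$ elements. Hence any sequence of applications of Proposition 1 has length less than $n$ and total cost $O(n^3\log n)$.

## 4. Computing the natural extension

### 4.1. Lower previsions

**Proposition 2.** *Let $\gamma$ be transitive on at most $n$ elements, let $g\in D$, and let $h\ge0$ be nonzero. Then*
$$\mu^*=\max\{\mu:g-\mu h\in D\}$$
*can be computed exactly in $n^{3+o(1)}$ operations.*

**Proof.** Write $b(\mu)=g-\mu h$. We maintain $\mu_0<\mu_1$ such that $\mu_0\le\mu^*$ and the profile of $b(\mu_1)$ is not positive. Initially $\mu_0=0$ and $\mu_1=1+(g\cdot q)/(h\cdot q)$, where $q$ is the sum of the columns of $\gamma$. These values qualify because $b(\mu_1)\cdot q<0$.

For $b(\mu)$, each inequality (2) is either independent of $\mu$ or equivalent to
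$$\mu>\mu_{xyj}=\frac{\gamma_{xy}g_x+j\varepsilon g_y}{\gamma_{xy}h_x+j\varepsilon h_y}.\tag{7}$$
These thresholds form at most $n^2$ lists, each monotone in $j$. The lists are not stored.

By binary search, find the part of each list lying in $(\mu_0,\mu_1)$. Take the median of each nonempty part. Let $\mu$ be the median of these medians, weighted by the lengths of the parts. If the profile of $b(\mu)$ is positive, set $\mu_0=\mu$; otherwise set $\mu_1=\mu$.

By Lemma 4 this preserves the two conditions. It also discards at least a quarter of the remaining thresholds. After $O(\log^2n)$ steps none remains, and the profile is constant on $(\mu_0,\mu_1]$. There are two cases.

- The profile is negative. Then $b(\mu)\notin D$ throughout this interval, and $\mu^*=\mu_0$.
- The profile is critical. Proposition 1 gives one face $K_A$ that is sufficient throughout the interval. By S1 it is sufficient for every $\mu>\mu_0$, hence for every $\mu>\mu^*$. So $b(\mu)$ is nonnegative on $K_A$ exactly when $\mu\le\mu^*$. Contracting $A$ gives a smaller instance with the same value $\mu^*$, and we start again on it.

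There are at most $n$ searches, each costing $n^{2+o(1)}$. The contractions cost $O(n^3\log n)$ altogether. ∎

**Theorem 1.** *Let $t$ be a pairwise specification that avoids sure loss on $n$ elements. For any gamble $g$ and any nonempty event $H$, the value $\underline E(g\mid H)$ can be computed exactly by a deterministic algorithm in $n^{3+o(1)}$ operations.*

**Proof.** Let $H_0=\{y\in H:\bar t(x,y)<\infty\ \ \forall x\in H\}$. The relation $\bar t(x,y)=\infty$ is transitive and irreflexive. So $H_0\ne\emptyset$, and every $y\in H\setminus H_0$ has $\bar t(x,y)=\infty$ for some $x\in H_0$. Fact 1 also gives $\bar t(x,y)=0$ for $x\in H\setminus H_0$ and $y\in H_0$.

Let $\gamma$ be the restriction of $\bar t$ to $H_0$, with every $a^-$ replaced by $a$. It is transitive. We claim that
$$\underline E(g\mid H)=\max\{\mu:g|_{H_0}-\mu\in D\}.\tag{8}$$
If $I_H(g-\mu)\in\overline{\mathcal T}$, each summand of its representation (1) restricts on $H_0$ to a member of $D$. This proves one inequality.

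Conversely, let $g|_{H_0}-\mu\in D$ and $\eta>0$. Take a nonnegative combination of gambles $I_x-\gamma_{xy}I_y$ below $g|_{H_0}-\mu$. Decrease its positive coefficients $\gamma_{xy}$ so slightly that it stays below $g|_{H_0}-\mu+\eta/2$. All its nonzero terms are now desirable.

For each $y\in H\setminus H_0$, add $\frac{\eta}{2n}(I_x-cI_y)$, where $x\in H_0$, $\bar t(x,y)=\infty$ and $c$ is large enough. The sum is at most $I_H(g-\mu+\eta)$, strictly so on $H_0$. Hence that gamble is desirable, which proves (8).

Finally, subtract $\min g$ from $g$ and apply Proposition 2 with $h=1$. ∎

For $H=X$, the same observations show that the credal set of $\mathcal T$ consists of the probability vectors in $K$, extended by zero outside $H_0$. It is a polytope, and by (8) its lower envelope is $\underline E$.

**Example 1.** Let $X$ consist of divisible goods and agents. Let $\gamma_{xy}$ be the utility of good $x$ for agent $y$, with all other off-diagonal entries zero. Take $g$ and $h$ to be the indicators of the goods and of the agents. Then $\mu^*$ is the largest additive utility that can be guaranteed to all agents at once. Proposition 2 computes it in $n^{3+o(1)}$ operations.

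### 4.2. Desirability

The lower prevision does not decide desirability when its value is zero. For that case we use null vectors.

**Proposition 3.** *Let $\gamma$ be transitive on $n$ elements. Suppose that at most $n+1$ gambles $b^0\ge b^1\ge\cdots$ are presented one at a time. In $n^{3+o(1)}$ operations altogether, one can decide for each whether it belongs to $D$ and, if it does, find a maximal null vector.*

**Proof.** Contract while the profile of the current gamble is critical, and keep the contractions when the next gamble arrives. By S1 and S3, the current face is always sufficient for the current gamble. By S2, both questions can be answered in the contracted instance.

Denote the contracted data again by $\gamma$ and $b$. If the profile is negative, then $b\notin D$. If it is positive, Lemma 4 describes the null vectors. Their supports lie in
$$Z=\{y:\gamma_{xy}=0\text{ whenever }b_x\ne0\},$$
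and the sum of the columns indexed by $Z$ is a null vector with support $Z$. We lift it through the bijections of Lemma 2.

There are $O(n)$ classifications and fewer than $n$ contractions. ∎

Now fix $g\ne0$. If $(x,y)\in P_g\times N_g$ and $\bar t(x,y)\in\{a,a^-\}$ with $a$ real, put $\gamma_{xy}=a$. Put $\gamma_{xx}=1$, and set all other entries to zero. This matrix is transitive.

Starting with $S^0=\emptyset$, define
$$N^j=\{y\in N_g:\bar t(x,y)<\infty\ \ \forall x\in P_g\setminus S^j\},\qquad b^j=g\,I_{P_g\cup N^j}.$$
If $b^j\notin D$, the procedure *fails*. Otherwise let $p^j$ be a maximal null vector of $b^j$, and let $S^{j+1}$ be its support. The procedure *stops* when $S^{j+1}=S^j$.

If $b'\le b$ and both lie in $D$, every null vector of $b$ is one of $b'$. By induction the sets $S^j$ increase and the gambles $b^j$ decrease. So at most $n+1$ gambles are examined.

**Proposition 4.** *The gamble $g$ belongs to $\overline{\mathcal T}$ if and only if the procedure stops, say at $j$ with $p=p^j$ and $S=S^j$, and there is a nonnegative matrix $f$ on $(P_g\cap S)\times(N^j\cap S)$ such that:*

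- *its row sums are $g_xp_x$ and its column sums are $|g_y|p_y$;*
- *$f_{xy}>0$ only if $\bar t(x,y)$ is the closed value $p_x/p_y$.*

**Proof.** Suppose that (1) holds. We show by induction that $\alpha_{xy}=0$ whenever $x\in S^j$ and $\bar t(x,y)=\infty$. This is trivial for $j=0$.

Assume it for $j$. Then every term with $\alpha_{xy}>0$ and $y\in N^j$ has finite $\bar t(x,y)$, and so $c_{xy}\le\gamma_{xy}$. From (1),
$$b^j\ge\sum_{x\in P_g}\Big(\sum_{y\in N^j}\alpha_{xy}(I_x-c_{xy}I_y)+\sum_{y\in N_g\setminus N^j}\alpha_{xy}I_x\Big).\tag{9}$$
All the terms are in $D$, so the procedure does not fail at $j$.

Multiply (9) by $p^j$. Every term must vanish, and (9) must be an equality on $S^{j+1}$. Hence $x\in S^{j+1}$ and $\alpha_{xy}>0$ imply $y\in N^j$ and
$$0<p^j_x=c_{xy}p^j_y\le\gamma_{xy}p^j_y\le p^j_x.$$
Thus $y\in S^{j+1}$ and $\gamma_{xy}=c_{xy}\le\bar t(x,y)$, so the finite value $\bar t(x,y)$ is closed. This completes the induction. At the last step, $f_{xy}=\alpha_{xy}p_x$ has the required properties.

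Conversely, suppose that $f$ exists, and write $b=b^j$. The cone $K$ has finitely many generators, and those annihilated by $b$ vanish outside $S$. So $b-\eta I_{X\setminus S}\in D$ for some $\eta>0$.

Take a combination below this gamble, with positive coefficients, of gambles $I_x-\gamma_{xy}I_y$ with $x\ne y$ and $\gamma_{xy}>0$. Multiplying by $p$ shows that $p_x=\gamma_{xy}p_y$ for each term. Therefore each term lies entirely inside $S$ or entirely outside it.

Keep the terms outside $S$, and decrease their coefficients $\gamma_{xy}$ slightly. Replace the terms inside $S$ by
$$\sum_{x,y}\frac{f_{xy}}{p_x}(I_x-\gamma_{xy}I_y)=b\,I_S.$$
We obtain a combination of desirable gambles below $b-\frac\eta2I_{X\setminus S}$.

For each $y\in N_g\setminus N^j$, there is $x\in P_g\setminus S$ with $\bar t(x,y)=\infty$. Add the desirable gamble $\frac\eta{2n}I_x-|g_y|I_y$. The total is at most $g$, so $g\in\overline{\mathcal T}$. ∎

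**Theorem 2.** *Let $t$ be a pairwise specification that avoids sure loss on $n$ elements, with arbitrary values in $V$. Whether a gamble belongs to $\overline{\mathcal T}$ can be decided by a deterministic algorithm in $n^{3+o(1)}$ operations.*

**Proof.** The zero gamble is not desirable. For any other gamble, run the procedure using Proposition 3. One ordinary maximum flow then tests the existence of the matrix $f$ in Proposition 4. ∎

**Example 2.** Let $X=\{x,y,z\}$, with $t(x,y)=1$, $t(x,z)=\infty$ and the other off-diagonal values zero. Both $I_x-I_y$ and $I_x-I_y-I_z$ have lower prevision zero. For both, $b^0=I_x-I_y$ and we can take $p^0=(1,1,1)$.

For the first gamble the procedure stops, and $f_{xy}=1$ shows that it is desirable. This entry would be forbidden if $t(x,y)$ were $1^-$. For the second gamble $N^1=\{y,z\}$, and the procedure fails because $I_z\in K$.

### 4.3. Size of the numbers

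For rational data, all the numbers computed in Theorems 1 and 2 have polynomial encoding length. The algorithms are thus strongly polynomial.

To verify this, note that every contracted cone represents a face of the initial $K$ that contains a strictly positive vector. Such a face is obtained by adding the reverses of some inequalities $q_x\ge\gamma_{xy}q_y$ with $\gamma_{xy}>0$. Each current matrix entry, and each accumulated multiplier $m_i$, is the best constant $c$ in an inequality $q_x\ge cq_y$ on that face. It is therefore a product along a simple path, with fewer than $n$ factors, each an initial entry or its inverse. This bounds the contracted gambles and the thresholds (7).

Lemma 3 starts afresh from a profile. It multiplies each coordinate by $O(\log^4n)$ numbers of $O(\log^2n)$ bits.

In the algorithm of Fact 3, each of the polynomially many potential updates sets potential differences to lengths of paths. Artificial arcs can be given the cost $\log2+\sum|\log\gamma_{xy}|$, with the sum over the allowed pairs. So every potential is a signed sum of polynomially many costs, and the product representing it has polynomial length.

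## 5. Additional assessments

Pairwise information may be accompanied by assessments of another kind, such as bounds on a few expectations. Profiles allow us to include them, because they examine a gamble only through linear comparisons.

An algorithm is *piecewise affine* if it treats values that depend on its input only by copying, adding, comparing and multiplying by scalars. Along each computation path, these values are affine functions of the input.

**Fact 4** (Cohen and Megiddo [17]; see also [18]). *Fix $k$. Let a concave function on a polyhedron in $\mathbb R^k$ attain its maximum and be evaluated by a piecewise affine algorithm with at most $T$ operations. Then its maximum can be found in a number of operations polynomial in $T$ and in the number of inequalities defining the polyhedron.*

**Theorem 3.** *Fix $k\ge1$. Let $t$ be a pairwise specification that avoids sure loss on $n$ elements, and let $g,g_1,\dots,g_k$ be arbitrary gambles. One can decide whether the credal set of $\mathcal T\cup\{g_1,\dots,g_k\}$ is nonempty and, if so, compute the minimum expectation of $g$ on it. The number of operations is bounded by a polynomial in $n$ whose degree depends on $k$.*

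**Proof.** For a given $t$, the algorithm of Theorem 1 is piecewise affine in the gamble. Indeed, the endpoints $\mu_0,\mu_1$, the thresholds (7), the expressions (2) and the contracted gambles are affine in it. Lemma 3 and Proposition 1 use only the current matrix and the profile. These are determined by $t$ and by the outcomes of earlier comparisons.

The credal set of $\mathcal T$ is a nonempty polytope with lower envelope $\underline E$. By the minimax theorem, it contains a $p$ with $p\cdot g_i\ge0$ for all $i$ if and only if
$$\max\Big\{\underline E\Big(-\sum_iz_ig_i\Big):z\ge0,\ \sum_iz_i=1\Big\}\le0.$$
In that case, linear programming duality gives the required minimum as
$$\max_{z\ge0}\ \underline E\Big(g-\sum_iz_ig_i\Big),$$
and this maximum is attained. Both objectives are concave functions of $z\in\mathbb R^k$, so Fact 4 applies. ∎

## 6. Conclusions and future work

On a finite set, a pairwise specification that avoids sure loss admits exact inference in almost cubic time. This covers both desirability and conditional lower previsions, with no restriction on open or infinite bounds. Unconditional lower previsions remain computable in polynomially many operations after adding a fixed number of general assessments.

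The bounds are asymptotic and rely on the flow algorithm of [15]; we make no claim about practical speed. They also do not exploit sparsity. It would be of interest to obtain a bound close to $nm$ for lower previsions from $m$ comparisons, and to make the exponent in Theorem 3 independent of $k$.
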